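\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\trans}{^{\mathsf{T}}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\parabold}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sustained Chaos and Universality of Learning\\ in Bimatrix Games via Volume Contraction}
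\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Volume analysis is a standard way to argue that learning in games is chaotic. Cheung and Tao~\cite{CT} showed that Multiplicative Weights Update (MWU) expands volume when the zero-sum part of a bimatrix game dominates its coordination part. The resulting separation of trajectories is guaranteed only until they leave a given region, and the expansion itself forces them to leave. Can learning with a small step-size stay chaotic forever, robustly in both the game and the starting point?

We prove that it can. For every sufficiently small step-size $\ep$, there is an open set of bimatrix games, of fixed size and with bounded payoffs, and an open set of starting points from which MWU stays uniformly fully mixed and has Lyapunov exponent $\Omega(\ep^2)$ over an infinite horizon. More generally, MWU simulates any smooth flow with a trapping region, to any accuracy and with the same robustness. Optimistic MWU is likewise chaotic and universal, in games arbitrarily close to a zero-sum game. In contrast, matrix domination forces all Lyapunov exponents of MWU to vanish almost everywhere. Hence there is an open set of games in which the volume-contracting algorithm is chaotic in the long run and the volume-expanding one is not.
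\end{abstract}

\section{Introduction}

Many machine learning systems consist of learners that adapt to one another, so a run of the system is a trajectory of a non-linear dynamical system. Regret bounds describe averages along this trajectory. They do not say whether a second run, started a round-off error away, will resemble the first. The basic test case is a bimatrix game in which both players use Multiplicative Weights Update (MWU), or its optimistic variant (OMWU), with a small step-size. This paper asks whether that case can be chaotic in the long run. We first review what volume analysis and game decomposition say about it. Longer proofs are in the appendices.

\parabold{Chaos.}
Cheung and Piliouras~\cite{CP19,CP20} showed that a step of MWU multiplies volume in the cumulative payoff (dual) space by about $1+\ep^2C$, for an explicit function $C$. For OMWU the factor is about $1-\ep^2C$. While a ball of starting points stays in a region where volume expands, its diameter grows exponentially. This is called \emph{Lyapunov chaos}.

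It is a finite-time property, because an exponentially growing volume cannot stay in a bounded region. A system can be Lyapunov chaotic for a while and predictable afterwards. What made Lorenz's weather model unpredictable is stronger: trajectories remain in a bounded region and errors are amplified at all times. We call this \emph{sustained chaos} (Definition~\ref{def:chaos}).

\parabold{Game Decomposition.}
Cheung and Tao~\cite{CT} asked whether chaos needs the special structure of zero-sum games. They split a game into its zero-sum and coordination parts and proved that $C\ge0$ everywhere exactly when the first part \emph{dominates} the second. This gave a family of games of positive Lebesgue measure in which MWU is Lyapunov chaotic, with exponent of order $\ep^2$.

\parabold{Our Contributions.}
We study the infinite-horizon form of their question:
\begin{center}
\emph{For arbitrarily small step-sizes, can learning be chaotic forever,\\
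on a positive-measure set of games and a positive-measure set of starting points?}
\end{center}
The answer is yes for both algorithms, but not where volume expansion suggests.

\smallskip\noindent\emph{General bimatrix games.}
For a fixed $n$ and every small $\ep$, we find a ball of $n\times n$ games with bounded payoffs in which MWU has sustained chaos with exponent $\Omega(\ep^2)$. The chaos holds at every point of an open set of starting points, which does not depend on $\ep$. This is a case of a universality theorem: on open sets of games and starting points, MWU simulates any given smooth flow with a trapping region, for all time (Theorem~\ref{thm:mwu}).

There are two obstacles. First, the continuous-time limit of MWU preserves dual volume, so it has no fully mixed attractor in any bimatrix game~\cite[Chapter 11]{HS}. All the dissipation has to come from the discretization error. Second, the natural way to program a game uses payoff matrices of low rank. These have many conserved quantities, which begin to drift once the game is perturbed, so each of them has to be stabilized.

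We decompose the game as $G_0+\ep G_1$. The \emph{carrier} $G_0$ has rank one, and in it the discretization error creates attracting cycles. The \emph{program} $G_1$ acts on the quantities that the carrier conserves. Using the carrier as the only source of damping, it makes a few of them follow the given flow and stabilizes all the others.

\smallskip\noindent\emph{Games with matrix domination.}
In every game whose zero-sum part dominates its coordination part, all Lyapunov exponents of small-step MWU vanish at almost every starting point (Theorem~\ref{thm:none}). So the condition that gives Lyapunov chaos in~\cite{CT} rules out sustained chaos. In the same class, arbitrarily close to a zero-sum game, OMWU is universal and has sustained chaos on open sets (Theorem~\ref{thm:omwu}). Finally, there is a single game in which both algorithms have sustained chaos at every step-size (Corollary~\ref{cor:one}).

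\smallskip
Our open sets of games depend on the step-size; for MWU they are balls of radius $\Theta(\ep)$. We do not know whether one open set can serve all small $\ep$. We also do not estimate the number of strategies, or the size and exponent of the OMWU attractor.

\parabold{Further Related Work.}
The closest universality theorem is due to Andrade, Frongillo and Piliouras~\cite{AFP}, who approximately embed arbitrary flows in single-population replicator dynamics; see also Kozlov and Vakulenko~\cite{KV} for Lotka--Volterra systems. In two-player terms, that setting is a symmetric game with identical starting points, in continuous time. Both the games and the starting points form null sets. Piliouras et al.~\cite{PGLM} exhibit chaotic limit sets in small games, with numerical evidence of robustness among symmetric games. Chaos in two-player replicator dynamics was observed numerically in~\cite{SAF}.

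Long-run chaos of MWU has been proved in congestion games~\cite{PPP,CFMP,BCFMP}. Those results reduce to interval maps and need the product of step-size and payoff scale to be large. In zero-sum games with a fully mixed equilibrium, MWU moves to the boundary~\cite{BP,Ch}. OMWU converges in zero-sum games~\cite{DP,Or} and can cycle in general-sum games~\cite{DEEK}. We know of no earlier proof, for either algorithm, of positive Lyapunov exponents on open sets of bimatrix games and starting points at arbitrarily small step-sizes.

We borrow three general ideas from dynamical systems: certifying expansion by quadratic forms~\cite{Le}, averaging over a fast phase~\cite{SVM}, and producing complicated dynamics by realizing Taylor jets on a center manifold~\cite{Po}. The proof of Theorem~\ref{thm:none} starts from the comparison, made in~\cite{CP19,CP20}, between volume growth and the size of the reachable region.

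\section{Preliminary}

We write $\rr^n_0$ for the vectors in $\rr^n$ with coordinate sum zero, $B(s,r)$ for an open ball, $\ball$ for a closed unit ball, and $D$ for the derivative. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

\parabold{MWU and OMWU in Bimatrix Games.}
A game is a pair $G=(A,B)$ of $n_1\times n_2$ matrices. Cumulative payoff vectors $p,q$ determine mixed strategies $x=\sigma(p)$ and $y=\sigma(q)$, where $\sigma_j(p)=e^{p_j}/\sum_l e^{p_l}$. Adding a constant to $p$ or $q$ changes nothing, so the dual space is
\[
\calV=\rr^{n_1}/\rr\one\times\rr^{n_2}/\rr\one\cong\rr^{n_1}_0\times\rr^{n_2}_0 .
\]
For $s=(p,q)\in\calV$, let $V_G(s)=(A\sigma(q),B\trans\sigma(p))$. The update rules are
\[
\text{MWU: } s^{t+1}=s^t+\ep V_G(s^t),\qquad
\text{OMWU: } s^1=s^0,\quad s^{t+1}=s^t+\ep\big(2V_G(s^t)-V_G(s^{t-1})\big).
\]
Put $\Phi(t,s^0)=s^t$. The \emph{state} at time $t$ is $s^t$ for MWU and $(s^t,s^{t-1})$ for OMWU. Let $S^\delta\subset\calV$ be the compact set where every strategy has probability at least $\delta$.

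\parabold{Volume and Matrix Domination.}
Let
\begin{equation}\label{eq:Sigma}
\Sigma_x=D\sigma(p)=\sum_{j<j'}x_jx_{j'}(e_j-e_{j'})(e_j-e_{j'})\trans ,
\end{equation}
and define $\Sigma_y$ likewise. For rows $j,j'$ and columns $k,k'$, write $\Delta A=A_{jk}+A_{j'k'}-A_{jk'}-A_{j'k}$. The function $C$ of~\cite{CP19,CT} is
\begin{equation}\label{eq:C}
C=-\operatorname{tr}(A\Sigma_yB\trans\Sigma_x)=-\sum_{j<j',\,k<k'}x_jx_{j'}y_ky_{k'}\,\Delta A\,\Delta B .
\end{equation}
In~\cite{CT}, the zero-sum part $\frac12(A-B)$ dominates the coordination part $\frac12(A+B)$ if $|\Delta(A-B)|\ge|\Delta(A+B)|$ for all $j,j',k,k'$. Equivalently, $\Delta A\,\Delta B\le0$ always. We then say that the game \emph{satisfies matrix domination}. As in~\cite{CT}, a matrix is \emph{trivial} if its entries have the form $u_j+v_k$.

\parabold{Sustained Chaos and Simulation.}

\begin{definition}\label{def:chaos}
An algorithm in a game has \emph{sustained chaos} with exponent $\gamma>0$ on a nonempty open set $U\subset\calV$ if there are $\delta,c,r_0>0$ and $t_0\ge0$ such that, for every $s\in U$, the trajectory of $s$ stays in $S^\delta$ forever and
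\[
\sup_{s'\in B(s,r)}\|\Phi(t,s')-\Phi(t,s)\|\ \ge\ c\cdot\min\{1,\,re^{\gamma t}\}
\qquad\text{for all } 0<r\le r_0,\ t\ge t_0 .
\]
\end{definition}

Letting $r\to0$ gives $\|D_s\Phi(t,s)\|\ge ce^{\gamma t}$, so the top Lyapunov exponent is at least $\gamma$ at every point of $U$. Since the trajectory stays in $S^\delta$, the mixed strategies separate in the same way, with a different $c$.

A \emph{target} $(\calX,X)$ is a compact domain $\calX\subset\rr^k$ with smooth boundary, together with a smooth vector field $X$ that points strictly inward on the boundary.

\begin{definition}
An algorithm in a game \emph{$\eta$-simulates} the target on $U$, at speed $\tau\in(0,\eta]$, if all trajectories from $U$ stay in some $S^\delta$, and there are $t_0$ and a smooth function $\pi$ of the state with the following properties. For $s\in U$ and $t\ge t_0$, the value $I_t(s)$ of $\pi$ at time $t$ lies in $\calX$ and satisfies
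\[
\|I_{t+1}-I_t-\tau X(I_t)\|\le\eta\tau ,
\]
and the set $I_{t_0}(U)$ is $\eta$-dense in $\calX$.
\end{definition}

In words, the players carry out Euler's method for $X$ forever, with an error of at most $\eta$ in the vector field.

\section{General Bimatrix Games}

Section~\ref{sec:tools} presents two tools, which serve both algorithms. Section~\ref{sec:mwu} applies them to MWU. Throughout, we fix a target $(\calX,X)$ and an accuracy $\eta>0$.

\subsection{Tools for Constructing Games}\label{sec:tools}

\parabold{First Tool: Traps.}
A \emph{trap} of a vector field $Y$ is a compact set $\calK$, defined in a neighborhood of itself by finitely many smooth inequalities $\phi_i\le0$, such that $D\phi_i\cdot Y<0$ on $\calK\cap\{\phi_i=0\}$. A trap of a map $F$ is a compact set that $F$ sends into its interior.

\begin{definition}
A trap is \emph{expanding} at rate $\gamma>0$ if it carries a smooth field $Q$ of quadratic forms of signature $(+,-,\dots,-)$ such that $\calL_YQ-2\gamma Q$ (for a map, $F^*Q-e^{2\gamma}Q$) is positive definite. Here $\calL$ is the Lie derivative and $F^*$ is the pullback. The target is expanding if $\calX$ is an expanding trap of $X$.

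A trap $\calK$ is \emph{good}, with speed $\tau>0$, if it is expanding whenever the target is, and there is a smooth surjection $\pi:\calK\to\calX$ with
\[
\|D\pi\cdot Y-\tau X\circ\pi\|<\eta\tau\qquad(\text{for a map, } \|\pi\circ F-\pi-\tau X\circ\pi\|<\eta\tau).
\]
\end{definition}

These are strict inequalities on compact sets, so they survive $C^1$-small perturbations of $Y$ or $F$.

Call a $C^1$ curve \emph{positive} if $Q>0$ on its tangent vectors, and call the integral of $\sqrt Q$ along it its \emph{$Q$-length}. In an expanding trap, $F$ sends positive curves to positive curves and multiplies $Q$-length by at least $e^\gamma$. The next lemma converts this into separation of trajectories.

\begin{lemma}\label{lem:curve}
Let $Q$ be a continuous field of forms of signature $(+,-,\dots,-)$ on a compact set $\calK\subset\rr^d$. There is $c>0$ such that every positive curve in $\calK$ of $Q$-length $\ell$ has diameter at least $c\min\{1,\ell\}$.
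\end{lemma}

Good traps also survive the addition of fast variables that contract or rotate.

\begin{lemma}\label{lem:contract}
Let $\calK\subset\rr^d$ be a good trap of $Y$. Let $J$ be a matrix, possibly zero, whose flow $e^{tJ}$ preserves the $\phi_i$, $\pi$ and $Q$. Consider on $\calK\times\ball$ either of the systems
\begin{align*}
\dot z&=Jz+\mu\big(Y(z)+o(1)\big), & \dot v&=H(z)v+o(1), && H(z)+H(z)\trans \text{ negative definite};\\
z'&=e^{\ep J}\big(z+\mu(Y(z)+o(1))\big), & v'&=Hv+o(1), && \|H\|<1,
\end{align*}
where the $o(1)$ terms tend to zero in $C^1$ as $\mu\to0$. There is $r>0$ such that $\calK\times r\ball$ is a good trap for all small $\mu>0$, with form $Q-\mu\|dv\|^2$.
\end{lemma}

\begin{lemma}\label{lem:rotate}
For $\theta\in\rr/\mathbb Z$ and $z\in\rr^d$, let
\[
F_\ep(\theta,z)=\big(\theta+\ep\,\omega(z)+\ep^2a(\theta,z,\ep),\ z+\ep^2b(\theta,z,\ep)\big),
\]
where $\omega>0$ and $\omega,a,b$ are smooth. Suppose $Y(z)=\int_0^1b(\theta,z,0)\,d\theta$ has a good trap $\calK$ with speed $\tau$ and rate $\gamma$. Then for all small $\ep$, after a change of coordinates that is $O(\ep)$-close to the identity in $C^1$, the set $\rr/\mathbb Z\times\calK$ is a good trap of $F_\ep$. It has speed $\tau\ep^2$, rate $\gamma\ep^2$, and form $Q-(\kappa\ep\,d\theta)^2$ for a constant $\kappa>0$. This holds uniformly over compact smooth families that share $\calK,\pi,Q,\tau,\gamma$.
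\end{lemma}

Statements about forms and rates apply only when the target is expanding.

\parabold{A Simple Example.}
Expanding targets exist. The suspension of the torus map $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ is a flow on a closed $3$-manifold $\mathcal S$. It has a global coframe $\theta^u,\theta^s,\theta^0$ with Lie derivatives $h\theta^u,-h\theta^s,0$, where $h=\log\frac{3+\sqrt5}2$. Add the equation $\dot v=-v$ on $\ball\subset\rr^4$, and put $Q=(\theta^u)^2-(\theta^s)^2-(\theta^0)^2-\|dv\|^2$. Then
\[
\tfrac12(\calL Q-2\gamma Q)=(h-\gamma)(\theta^u)^2+(h+\gamma)(\theta^s)^2+\gamma(\theta^0)^2+(1+\gamma)\|dv\|^2 ,
\]
which is positive definite for $0<\gamma<h$. Since $\mathcal S$ is parallelizable, it embeds in $\rr^7$ with trivial normal bundle. So $\mathcal S\times\ball$ is a domain in $\rr^7$.

\parabold{Second Tool: Jets.}
We now encode the target in finitely many Taylor coefficients. Translate $\calX$ into the open positive orthant. For $z\in\mathbb C^k=\rr^{2k}$, put $I_j=|z_j|^2$. Choose real polynomials $h_j(I)$ that are $C^1$-close to $X_j(I)/(2I_j)$ on $\calX$, and let $\hat X_j(z)=z_jh_j(I)$. This field keeps every $\arg z_j$ constant. If the approximation is close enough, $\hat\calX=\{z:I\in\calX\}$ is a good trap of $\hat X$, with $\pi(z)=I$ and form $Q-\sum_j(d\arg z_j)^2$.

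Fix $N\ge2$ larger than the degree of $\hat X$, and define
\[
(Jz)_j=\mathrm i\,(j+1)z_j,\qquad X_\rho(z)=Jz+\rho^N\hat X(z/\rho),\qquad X_0(z)=Jz .
\]
The eigenvalues $\pm2\mathrm i,\dots,\pm(k+1)\mathrm i$ of $J$ are simple. The flow of $J$ commutes with that of $\hat X$ and preserves the data of the trap. The coefficients of $X_\rho$ tend to those of $X_0$ as $\rho\to0$.

A \emph{jet} is a real polynomial on $\rr^{2k}$ without constant term, taken modulo terms of degree above $N$. Let $\mm$ be the space of scalar jets. For a vector-valued jet $W$, we write $W_\nu$ for its coefficient vectors, $1\le|\nu|\le N$, and $W^{(1)}$ for its linear part. Operators on $\mm$ act on $W$ componentwise.

\begin{lemma}\label{lem:unfold}
Let $Y_\rho$ be vector fields near $0\in\rr^d$ and $W_\rho$ be $\rr^d$-valued jets, converging in $C^\infty$ to $Y_0$ and $W_0$ as $\rho\to0$. Suppose that $Y_\rho\circ W_\rho=DW_\rho\cdot X_\rho$ as jets, that $W_0^{(1)}$ is injective, and that $DY_0(0)$ is Hurwitz modulo the image of $W_0^{(1)}$. Then for all small $\rho>0$, $Y_\rho$ has a good trap within distance $O(\rho)$ of $0$.

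The same holds for maps $F_\rho$ with $F_\rho\circ W_\rho=W_\rho\circ T_\rho$, where $T_\rho$ is the time-$\ep$ map of $X_\rho$ for a fixed $\ep$, if $DF_0(0)$ has spectral radius below $1$ modulo the image of $W_0^{(1)}$.
\end{lemma}

The next lemma supplies the payoff matrices. Let $\varphi(r)=m\sigma(r)-\one$. This is a local diffeomorphism of $\rr^m_0$ with $\varphi(0)=0$ and $D\varphi(0)=\Id$.

\begin{lemma}\label{lem:jets}
Let $\calD_1,\calD_2$ be linear operators on $\mm$ with $(\calD_ih)^{(1)}=h^{(1)}J'$ for a common invertible matrix $J'$.

\emph{(a)} For every large even $m$ there is an $\rr^m_0$-valued jet $\Theta$, whose components come in identical pairs, with the following property. For each $i$, if $R_i=\varphi^{-1}(\calD_i\Theta)$, then the vectors $\Theta_\nu$ ($|\nu|\ge1$) and $R_{i,\nu}$ ($|\nu|\ge2$) together are linearly independent.

\emph{(b)} Let $\calC$ be the image of $\Theta^{(1)}$, and let $\calE\subset\rr^m_0$ be a subspace containing all coefficients of $\Theta,R_1,R_2$. For every linear map $\Omega$ of $\calE/\calC$ close to the identity, there are linear maps $P_1,P_2$ of $\calE$ with
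\[
P_i\Theta=R_i,\qquad P_1P_2=-\Omega\ \text{ on }\calE/\calC .
\]
On $\calC$, both equal $\Theta^{(1)}J'(\Theta^{(1)})^{-1}$. With $\Theta$ and $\calE$ fixed, they can be chosen continuously under small changes of the $\calD_i$ that preserve these hypotheses.
\end{lemma}

\subsection{Results for MWU}\label{sec:mwu}

\parabold{The Carrier Game.}
Let $a=(0,1,2)\trans$ and $\alpha=(-1,5,1)\trans$, and consider the game $(a\alpha\trans,-\alpha a\trans)$. Use the coordinates $p=(0,u_1,2u_1-L_1)$ and $q=(0,u_2,2u_2-L_2)$. Then $V_G$ conserves $L=(L_1,L_2)$ and gives
\[
\dot u_1=g_2(u_2),\qquad \dot u_2=-g_1(u_1),\qquad\text{where}\quad
g_i(u)=\frac{-1+5e^u+e^{2u-L_i}}{1+e^u+e^{2u-L_i}} .
\]
Each $g_i$ has one zero $u_i^0$, and tends to $\pm1$ at $\pm\infty$. So the energy $\calH(u)=\sum_i\int_{u_i^0}^{u_i}g_i$ is conserved, and each level $\{\calH=E\}$ with $E>0$ is a clockwise periodic orbit.

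A step of MWU changes the energy by $\frac{\ep^2}2(g_1'g_2^2+g_2'g_1^2)+O(\ep^3)$. In this game $C=g_1'g_2'$, and Green's theorem gives
\begin{equation}\label{eq:M}
M(E,L):=\frac12\oint\big(g_1'g_2^2+g_2'g_1^2\big)\,dt=\iint_{\calH\le E}C\,du_1\,du_2 .
\end{equation}
Matrix domination fails here, and $M$ can change sign.

\begin{lemma}\label{lem:carrier}
There are $L^*$ and an analytic function $E^*(L)>0$ near $L^*$ such that $M=0$ and $\partial_EM<0$ at $(E^*(L),L)$, and the following holds. If $\bar x(L),\bar y(L)$ are the time-averaged strategies on the orbit of energy $E^*(L)$, then
\[
\Gamma=\frac{\partial(\bar y_3,\bar x_3)}{\partial(L_1,L_2)}(L^*)\qquad\text{satisfies}\qquad\Gamma_{11}\,\Gamma_{12}\,\det\Gamma\ne0 .
\]
\end{lemma}

The entry $\Gamma_{11}$ matters most. It says that Player 1's conserved quantity changes Player 2's \emph{average} play, which in turn determines Player 1's payoffs. This self-feedback is absent from $V_G$, and it is what allows the averaged dynamics to be dissipative.

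\parabold{Universality and Sustained Chaos.}
Let $G_0$ be the carrier with the first strategy of each player replaced by $m$ identical copies. The relative weights of the copies are further conserved quantities. We program them with Lemma~\ref{lem:jets} and damp the unwanted modes through $\Gamma$. Lemmas~\ref{lem:contract} and~\ref{lem:rotate} then account for the energy and the phase of the carrier.

\begin{theorem}\label{thm:mwu}
For every target and every $\eta>0$ there are an $n\times n$ game $G_0$ with payoffs in $[-10,10]$, an open ball $\mathcal B$ in the space of all $n\times n$ bimatrix games, a nonempty open set $U\subset\calV$, and constants $\ep_0,\tau,\gamma>0$ such that the following hold for all $0<\ep\le\ep_0$ and all $G\in G_0+\ep\mathcal B$.

\emph{(a)} MWU with step-size $\ep$ in $G$ $\eta$-simulates the target on $U$, at speed $\tau\ep^2$.

\emph{(b)} If the target is expanding, MWU has sustained chaos on $U$ with exponent $\gamma\ep^2$. Here $t_0=0$, and $\delta,c,r_0$ do not depend on $\ep$ or $G$.
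\end{theorem}

Applied to the example in Section~\ref{sec:tools}, part (b) answers the question in the introduction. An initial error $r$ can grow to a fixed size, independent of $\ep$, within $O(\ep^{-2}\log(1/r))$ rounds, however small $r$ is.

\section{Games with Matrix Domination}\label{sec:dom}

\parabold{MWU Has No Sustained Chaos.}
Near the boundary of the strategy space $C$ can be tiny, so higher-order terms might decide whether volume expands. Under matrix domination they never do.

\begin{lemma}\label{lem:det}
If $G$ satisfies matrix domination, then for all small $\ep$ we have $\det(\Id+\ep DV_G)\ge1+\frac12\ep^2C$ on all of $\calV$.
\end{lemma}

The region reachable in $T$ rounds has only polynomial volume. So typical trajectories must spend almost all their time where $C$ is nearly zero, and there errors do not grow exponentially.

\begin{theorem}\label{thm:none}
Let $G$ satisfy matrix domination. For MWU with any sufficiently small step-size, and for Lebesgue-almost every $s\in\calV$,
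\[
\sum_{t<T}C(\Phi(t,s))=O(\log T)\qquad\text{and}\qquad\lim_{T\to\infty}\frac1T\log\big\|D_s\Phi(T,s)^{\pm1}\big\|=0 .
\]
In particular, MWU has sustained chaos on no open set.
\end{theorem}

This agrees with the finite-time results of~\cite{CT}. It shows that a typical trajectory spends only $O(\log T)$ of its first $T$ rounds in any region to which they apply.

\parabold{OMWU Is Universal.}
In these games OMWU contracts volume, in the sense of~\cite{CP20,CT}. This does not make it predictable.

\begin{theorem}\label{thm:omwu}
For every target and every $\eta>0$ there is an $n\times n$ zero-sum game $G_*$, interior to the set of games satisfying matrix domination, with the following property. For every neighborhood $\mathcal N$ of $G_*$ and every sufficiently small $\ep$, there are nonempty open sets $\mathcal G\subset\mathcal N$ and $U\subset\calV$ such that, in every $G\in\mathcal G$, OMWU with step-size $\ep$ $\eta$-simulates the target on $U$. If the target is expanding, OMWU has sustained chaos on $U$, with constants uniform over $\mathcal G$.
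\end{theorem}

No carrier is needed here, because optimism itself damps oscillations around an equilibrium. The proofs of Theorems~\ref{thm:mwu} and~\ref{thm:omwu} both work for every sufficiently large even $n$.

\parabold{One Game for All Step-Sizes.}
If the starting points may depend on the step-size, the game need not.

\begin{corollary}\label{cor:one}
There is a bimatrix game with payoffs $\pm1$ in which, for every $\ep>0$, each of MWU and OMWU has sustained chaos on some nonempty open set.
\end{corollary}

\begin{proof}
Take an expanding target and an $n$ that suits both theorems. Player 1 chooses $(j,b)$ and Player 2 chooses $(k,a)$, both in $[n]\times\{\pm1\}^n$. Their payoffs are $a_j$ and $b_k$. A player's sign vector does not affect her own payoff, so under either algorithm the conditional laws of $b$ given $j$, and of $a$ given $k$, never change. The marginal laws of $j$ and $k$ follow the same algorithm in the game $A_{jk}=\mathbb E[a_j\mid k]$, $B_{jk}=\mathbb E[b_k\mid j]$.

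Every game with entries in $(-1,1)$ arises from fully supported conditional laws, and the game depends continuously on these laws. The dynamics depend only on the product of step-size and game. So take the open set of games that the relevant theorem gives for a tiny step-size $\ep'$, multiply it by $\ep'/\ep$, and start with conditional laws in its preimage and marginals in $U$.
\end{proof}

\newpage
\appendix

\section{Proofs in Section~\ref{sec:tools}}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
At each point there is a unit linear functional $\lambda$ that vanishes on no nonzero vector of the cone $\{Q\ge0\}$. By continuity and compactness there are $r_1,c_1>0$ such that, on each ball of radius $r_1$ centered in $\calK$, one such functional satisfies $|\lambda(\xi)|\ge c_1\|\xi\|$ whenever $Q(\xi)\ge0$.

If a positive curve has diameter below $r_1$, then $\lambda$ is strictly monotone along it. So its diameter is at least $c_1$ times its Euclidean length, and hence at least a constant times its $Q$-length.
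\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Fix $r>0$. The derivative of $\phi_i$ along the flow, or its increment under the map, is $\mu(D\phi_i\cdot Y+o(1))$. The same formula holds for $\pi$. For small $\mu$, the flow strictly decreases $\|v\|$ where $\|v\|=r$, and the map sends $\|v\|\le r$ into $\|v\|<r$. So $\calK\times r\ball$ is a trap, and $\pi$ works with speed $\mu\tau$.

Let $\tilde Q=Q-\mu\|dv\|^2$. For the flow,
\[
\mu^{-1}\big(\calL\tilde Q-2\gamma\mu\tilde Q\big)=(\calL_YQ-2\gamma Q)(dz)-2\langle dv,H\,dv\rangle+O(r)\|dz\|\|dv\|+o(1).
\]
For the map,
\[
\mu^{-1}\big(F^*\tilde Q-e^{2\gamma\mu}\tilde Q\big)=(\calL_YQ-2\gamma Q)(dz)+\|dv\|^2-\|H\,dv\|^2+o(1).
\]
Here $o(1)$ is a quadratic form that tends to zero uniformly. Both right-hand sides are positive definite if we choose first $r$ and then $\mu$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rotate}]
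Suppose that the increments of $\theta$ and $z$ first depend on $\theta$ at order $\ep^j$, $j\ge2$, with coefficients $a_j$ and $b_j$. Change coordinates to $(\theta+\ep^{j-1}\chi,\ z+\ep^{j-1}\psi)$, where $\chi,\psi$ are smooth functions of $(\theta,z)$. Lower orders are unchanged, and these two coefficients become
\[
a_j-D\omega\cdot\psi+\omega\,\partial_\theta\chi\qquad\text{and}\qquad b_j+\omega\,\partial_\theta\psi .
\]
Since $\omega>0$, we can choose $\psi$ and then $\chi$ so that each equals its average over $\theta$. Doing this for $j=2,3$ gives
\[
\theta'=\theta+\ep\,\omega_\ep(z)+O(\ep^4),\qquad z'=z+\ep^2Y_\ep(z)+O(\ep^4),
\]
with $\omega_\ep=\omega+O(\ep)$ and $Y_\ep=Y+O(\ep)$, all in $C^1$. As in the previous proof, $\rr/\mathbb Z\times\calK$ is a trap and $\pi$ works with speed $\tau\ep^2$.

Put $\xi=\kappa\ep\,d\theta$ with $\kappa\le1$, and $\tilde Q=Q-\xi^2$. Then
\[
dz'=(\Id+\ep^2DY)\,dz+O(\ep^3/\kappa)(\|dz\|+|\xi|),\qquad \xi'=\xi+O(\kappa\ep^2)\|dz\|+O(\ep^4)|\xi| .
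\]
Therefore
\[
\ep^{-2}\big(F_\ep^*\tilde Q-e^{2\gamma\ep^2}\tilde Q\big)=(\calL_YQ-2\gamma Q)(dz)+2\gamma\xi^2+O(\kappa+\ep/\kappa)\big(\|dz\|^2+\xi^2\big).
\]
This is positive definite if we choose first $\kappa$ and then $\ep$ small. All estimates are uniform over compact smooth families.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unfold}]
At $\rho=0$, the linearization preserves the image of $W_0^{(1)}$ and acts there as $J$ (for maps, as $e^{\ep J}$). So its stable subspace is a complement of this image. Let $H$ be its restriction to the stable subspace. Choose an inner product there for which $H+H\trans$ is negative definite (for maps, $\|H\|<1$).

Write points near $0$ as $W_\rho(z)+v$, with $v$ in the stable subspace. The jet identity and Taylor's theorem give
\[
\dot z=X_\rho(z)+a_\rho(z,v)v+O(\|z\|^{N+1}),\qquad \dot v=\big(H+b_\rho(z,v)\big)v+O(\|z\|^{N+1}),
\]
and for maps
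\begin{equation}\label{eq:local}
z'=T_\rho(z)+a_\rho(z,v)v+O(\|z\|^{N+1}),\qquad v'=\big(H+b_\rho(z,v)\big)v+O(\|z\|^{N+1}).
\end{equation}
The remainders depend on $z$ alone, all terms are smooth uniformly in $\rho$, and $a_\rho(0,0),b_\rho(0,0)\to0$.

Substitute $z=\rho\hat z$ and $v=\rho^N\hat v$. For flows we get, in $C^1$ on bounded sets,
\[
\dot{\hat z}=J\hat z+\rho^{N-1}\big(\hat X(\hat z)+o(1)\big),\qquad \dot{\hat v}=H\hat v+o(1).
\]
For maps, since the flows of $J$ and $\hat X$ commute, we get
\[
\hat z'=e^{\ep J}\big(\hat z+\ep\rho^{N-1}(\hat X(\hat z)+o(1))\big),\qquad \hat v'=H\hat v+o(1).
\]
Now apply Lemma~\ref{lem:contract} to the good trap $\hat\calX$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jets}]
(a) For $i\in\{1,2\}$ and linear functionals $\lambda,\lambda'$ on $\mm$, with $\lambda'$ vanishing on linear forms, consider the function
\[
f(h)=\lambda(h)+\lambda'\big(\log(1+\calD_ih)\big),\qquad h\in\mm .
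\]
We claim that $f\equiv0$ implies $\lambda=\lambda'=0$. The coefficient of $t^j$ in $f(th)$ gives $\lambda'((\calD_ih)^j)=0$ for $2\le j\le N$. Suppose $\lambda'$ vanishes in all degrees above $j$. The linear part of $\calD_ih$ is arbitrary, so $\lambda'$ vanishes on the $j$-th power of every linear form. These powers span the homogeneous polynomials of degree $j$. Downward induction on $j$ gives $\lambda'=0$, and then $\lambda=0$.

The functions $f$ span a finite-dimensional space. So there are $h_1,\dots,h_l$ such that any $f$ vanishing at all of them vanishes identically. Let the components of $\Theta$ be two copies of the list $h_1,-h_1,\dots,h_l,-h_l,0,\dots,0$, with at least one zero.

The vector $\varphi^{-1}(\xi)$ is the componentwise logarithm of $\one+\xi$, minus a multiple of $\one$. Hence a linear relation among the vectors in (a) says that the corresponding $f$ takes the same value on every component of $\Theta$. That value is $f(0)=0$. So $f\equiv0$ and the relation is trivial.

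(b) First work in $\calE/\calC$, with $|\nu|\ge2$. By (a), the family $\{\Theta_\nu,R_{2,\nu}\}$ is independent there. So is $\{R_{1,\nu},\Omega\Theta_\nu\}$ when $\Omega$ is near the identity. Completing both families to bases, we obtain an invertible map $\bar P_1$ with
\[
\bar P_1\Theta_\nu=R_{1,\nu},\qquad \bar P_1R_{2,\nu}=-\Omega\Theta_\nu .
\]
Put $\bar P_2=-\bar P_1^{-1}\Omega$. Then $\bar P_2\Theta_\nu=R_{2,\nu}$.

Now define $P_i\Theta_\nu=R_{i,\nu}$ for all $|\nu|\ge1$. On a complement of the span of the $\Theta_\nu$, define $P_i$ by lifting $\bar P_i$ through a fixed linear section. Since $R_i^{(1)}=\Theta^{(1)}J'$, the map $P_i$ acts on $\calC$ as stated and induces $\bar P_i$. Keeping the completing vectors fixed makes the construction continuous.
\end{proof}

\section{Proofs in Section~\ref{sec:mwu}}

\subsection{The Carrier}

\begin{proof}[Proof of Lemma~\ref{lem:carrier}]
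Let $L_2=\lambda L_1$ with $\lambda\in[\frac13,\frac23]$, and let $L_1$ be large. All estimates below are uniform in $\lambda$. Integrals over the periodic orbits are analytic in $(E,L)$, because the vector field is analytic.

\emph{Step 1: the drift.} We have $g_1=5-6x_1-4x_3$. As a function of $u_1$, the derivative $-x_1'=x_1(x_2+2x_3)$ is a probability density. It is at most $4e^{-|u_1|}$, and on any bounded interval it has a positive lower bound independent of $L_1$. The density $x_3'$ is its image under $u_1\mapsto L_1-u_1$. The same holds for $g_2$. Hence
\[
C=36\varrho_{00}-24\varrho_{01}-24\varrho_{10}+16\varrho_{11},
\]
where $\varrho_{ij}$ is a probability density on the plane with uniform exponential tails around the corner $c_{ij}=(iL_1,jL_2)$. Let $\mathsf p_{ij}(E)$ be the mass it gives to $\{\calH\le E\}$.

Up to $O(1)$, the $i$-th summand of $\calH$ is the piecewise linear function that vanishes at $0$, has breakpoints $0$ and $L_i$, and has slopes $-1,5,1$. Thus $\calH(c_{ij})=5(iL_1+jL_2)+O(1)$. Also, $\calH$ is uniformly Lipschitz. So we can fix a constant $h$ with $\mathsf p_{10}(5L_1-h)<\frac14$ and $\mathsf p_{10}(5L_1+h)>\frac34$.

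From now on let $|E-5L_1|\le h$. The corners $c_{00},c_{01}$ lie inside the orbit and $c_{11}$ lies outside, all at distance $\Omega(L_1)$ from it. By~\eqref{eq:M},
\[
M=12-24\,\mathsf p_{10}+o(1).
\]
So $M$ passes from positive to negative across this window of energies.

\emph{Step 2: the zero is simple.} We have $|g_i|\le5$ everywhere, and $|g_i(u)|\ge\frac12$ for $|u|\ge3$. The orbit consists of four monotone arcs, so its length and its period are $\Theta(L_1)$. By the coarea formula, $\partial_E\mathsf p_{ij}=\oint\varrho_{ij}\,dt$. For the three distant corners this is at most $O(L_1)e^{-\Omega(L_1)}$.

Since $\calH(c_{10})=E+O(1)$ and $g_1\ge\frac12$ for $u_1\ge3$, the orbit passes within $O(1)$ of $c_{10}$. Its speed is bounded, so $\partial_E\mathsf p_{10}$ is at least a positive constant. Thus $\partial_EM<0$ throughout the window. The zero $E^*(L)$ is therefore unique, and analytic on the connected sector of parameters under consideration.

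\emph{Step 3: the averages.} Fix a large $R$. Where $u_2$ is within $R$ of $0$ or $L_2$, the energy equation forces $|u_1|\ge3$ for large $L_1$. There $|\dot u_2|\ge\frac12$, so these parts of the orbit take time $O(R)$. Elsewhere $y$ is within $O(e^{-R})$ of pure strategy $1$, $2$ or $3$, and $\dot u_1$ is within $O(e^{-R})$ of $-1$, $5$ or $1$ respectively.

Up to $O(1)$, the orbit crosses $u_2=0$ at $u_1=L_1$ and $-5L_1$, and crosses $u_2=L_2$ at $u_1=(1-\lambda)L_1$ and $-5(1-\lambda)L_1$. Letting $R$ grow slowly, the times spent near the three pure strategies are $6L_1$, $\frac65\lambda L_1$ and $6(1-\lambda)L_1$, up to $o(L_1)$. Hence
\[
\bar y_3\to\frac{5(1-\lambda)}{10-4\lambda}\qquad(L_1\to\infty).
\]
For large $L_1$, this gives $\bar y_3>\frac13$ at $\lambda=\frac13$ and $\bar y_3<\frac14$ at $\lambda=\frac23$. Moreover $\bar x_3\to0$, because $x_3\le e^{u_1-L_1}$, while $u_1\ge L_1-R$ forces $|u_2|=O(R)$.

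\emph{Step 4: nondegeneracy.} We can cross the sector by varying $L_1$ alone or $L_2$ alone. So neither partial derivative of $\bar y_3$ vanishes identically.

Since $\bar x_3$ is positive and tends to zero, there are large $L'<L''$ such that $\max_\lambda\bar x_3$ at $L_1=L''$ is less than $\min_\lambda\bar x_3$ at $L_1=L'$. Apply the Poincar\'e--Miranda theorem on the rectangle $[\frac13,\frac23]\times[L',L'']$ of pairs $(\lambda,L_1)$. It shows that the image of $(\bar y_3,\bar x_3)$ contains an open rectangle. By Sard's theorem, the Jacobian determinant does not vanish identically.

These three functions are analytic on a connected set, so their product is nonzero at some interior point $L^*$.
\end{proof}

\subsection{The Slow System}

Write $x^*=\bar x(L^*)$ and $y^*=\bar y(L^*)$. In $G_0$, which has $n=m+2$ strategies per player, give Player $i$'s dual vector the affine coordinates
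\[
\big(r_i-(\log m)\one,\ \ \tilde u_i,\ \ 2\tilde u_i-L_i^*-\ell_i\big),\qquad r_i\in\rr^m_0,\quad \tilde u_i,\ell_i\in\rr .
\]
Then $V_{G_0}$ conserves $w_i=(r_i,\ell_i)$. Let $\chi(r)=\log(\frac1m\sum_je^{r_j})$, which is $O(\|r\|^2)$ on $\rr^m_0$. Merging the copies gives back the carrier, with
\[
u_i=\tilde u_i-\chi(r_i),\qquad L_i=L_i^*+\ell_i-\chi(r_i).
\]
We keep $x_1,y_1$ for the total probabilities of the copies, and $x_3,y_3$ for the probabilities of the last strategies. The quantities
\[
\xi_1=\Big(\frac{y_1}{y_1^*}\varphi(r_2),\ y_3-y_3^*\Big),\qquad \xi_2=\Big(\frac{x_1}{x_1^*}\varphi(r_1),\ x_3-x_3^*\Big)
\]
are affine functions of the mixed strategies of Players 2 and 1 respectively. Therefore, for any linear maps $K_1,K_2$ of $\rr^m_0\times\rr$, there is a game $G_K$ such that the $w_i$-component of $V_{G_K}$ is $K_i\xi_i$.

Averaging $\xi_1,\xi_2$ over the orbit of energy $E^*(L)$ gives
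\[
\Psi_1(w)=\Big(\frac{\bar y_1(L)}{y_1^*}\varphi(r_2),\ \bar y_3(L)-y_3^*\Big),\qquad
\Psi_2(w)=\Big(\frac{\bar x_1(L)}{x_1^*}\varphi(r_1),\ \bar x_3(L)-x_3^*\Big).
\]
Since $\det\Gamma\ne0$, the map $\Psi=(\Psi_1,\Psi_2)$ is a local diffeomorphism fixing $0$.

\begin{lemma}\label{lem:slow}
For every large even $m$ there are $K_1,K_2$ such that the system $\dot w_i=K_i\Psi_i(w)$, $i=1,2$, has a good trap.
\end{lemma}

\begin{proof}
\emph{Step 1: a formal invariant manifold.} Let $\calD h=Dh\cdot Jz$. Let $\vartheta(z)=\sum_j\operatorname{Re}z_j$; its complexification is nonzero on every eigenvector of $J$. For a jet $\Theta$ to be chosen, put
\[
\tilde W_1=(\Theta,0),\qquad \tilde W_2=(\Theta,\vartheta),\qquad W=(W_1,W_2)=\Psi^{-1}(\calD\tilde W_1,\calD\tilde W_2).
\]
If $K_i\tilde W_i=W_i$, then $K_i\Psi_i(W)=K_i\calD\tilde W_i=\calD W_i$. This is the jet identity of Lemma~\ref{lem:unfold} at $\rho=0$.

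Write $W_i=(R_i,\ell_i(z))$. Along $W$, the value $L(z)$ is determined by $\bar y_3=y_3^*$ and $\bar x_3=x_3^*+\calD\vartheta$, so it does not depend on $m$ or $\Theta$. Hence $R_i=\varphi^{-1}(\calD_i\Theta)$, where
\[
\calD_1h=\frac{x_1^*}{\bar x_1(L(z))}\,\calD h,\qquad \calD_2h=\frac{y_1^*}{\bar y_1(L(z))}\,\calD h .
\]
Apply Lemma~\ref{lem:jets} with $J'=J$ and $\calE=\rr^m_0$. Choose $\Omega$ with simple eigenvalues $\omega^2\in(\frac12,2)$, and with no eigenvector in the span of the $R_{1,\nu}$ modulo $\calC$. This is possible because that span is a proper subspace of $\calE/\calC$. We look for
\[
K_1=\begin{bmatrix}P_1&b\\ c_1&k_1\end{bmatrix},\qquad K_2=\begin{bmatrix}P_2&0\\ c_2&k_2\end{bmatrix},
\]
where $b\in\rr^m_0$, the $c_i$ are linear functionals, and the $k_i$ are scalars. The equations $K_i\tilde W_i=W_i$ reduce to
\begin{equation}\label{eq:c}
c_1\Theta=\ell_1(z),\qquad c_2\Theta=\ell_2(z)-k_2\vartheta .
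\end{equation}
The $\Theta_\nu$ are independent, so~\eqref{eq:c} is solvable, with $c_2$ affine in $k_2$. It leaves free $b$, $k_1$, $k_2$, and the values of $c_1$ on a complement of the span of the $\Theta_\nu$.

\emph{Step 2: the undamped modes.} With $\ell=(\ell_1,\ell_2)$ and $\mathsf o=(\Gamma\ell)_1$, the linearization at $0$ is
\[
\dot r_1=P_1r_2+b\,\mathsf o,\qquad \dot r_2=P_2r_1,\qquad \dot\ell=(c_1r_2,\ c_2r_1)+\diag(k_1,k_2)\,\Gamma\ell .
\]
The image $\mathcal T$ of $W^{(1)}$ is invariant. Since $\Gamma\ell^{(1)}=(0,\vartheta J)$, the functional $\mathsf o$ vanishes on $\mathcal T$.

Choose $k_1,k_2$ with $k_1\Gamma_{11}<0$, $k_1k_2\det\Gamma>0$, and $|k_2/k_1|$ small. Then $\diag(k_1,k_2)\Gamma$ has negative trace and positive determinant. It is Hurwitz, and remains so when we scale $(k_1,k_2)$ down.

For $b=0$, the $(r_1,r_2)$-equations are autonomous and have the following eigenbasis over $\mathbb C$:
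\begin{itemize}
\item[(i)] $(e,e)$, where $e=\Theta^{(1)}z_e$ and $z_e$ runs over an eigenbasis of $J$. These come from $\mathcal T$.
\item[(ii)] $(e,-e)$, with the opposite eigenvalues.
\item[(iii)] $(f,P_2f/\lambda)$ with eigenvalue $\lambda=\pm\mathrm i\omega$, where $f$ is real and $P_1P_2f=-\omega^2f$. Each eigenvector of $\Omega$ lifts to such an $f$, because $-\omega^2$ is not an eigenvalue of $J^2$.
\end{itemize}
Modulo $\mathcal T$, the spectrum thus consists of two stable eigenvalues and the simple imaginary eigenvalues of types (ii) and (iii).

\emph{Step 3: every such mode is visible to the carrier.} An eigenvector $(r_1,r_2)$ with eigenvalue $\lambda$ extends to the whole space by
\[
\ell=\big(\lambda\,\Id-\diag(k_1,k_2)\Gamma\big)^{-1}(c_1r_2,\ c_2r_1).
\]
As $(k_1,k_2)\to0$, the value of $\mathsf o$ on it tends to $(\Gamma_{11}c_1r_2+\Gamma_{12}c_2r_1)/\lambda$, with $c_2$ taken at $k_2=0$.

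For type (ii), \eqref{eq:c} gives $\Gamma(c_1e,c_2e)=(0,\vartheta(Jz_e))\ne0$. As $\Gamma_{12}\ne0$, this implies $c_1e\ne0$. The limit of $\mathsf o$ is then $-2\Gamma_{11}c_1e/\lambda\ne0$.

For type (iii), the limit of $\operatorname{Re}\mathsf o$ is $-\Gamma_{11}c_1P_2f/\omega^2$. The vector $P_2f$ is not in the span of the $\Theta_\nu$. Otherwise $f=-P_1P_2f/\omega^2$ would lie in the span of the $R_{1,\nu}$, contrary to the choice of $\Omega$. So we can choose the free part of $c_1$ with $c_1P_2f\ne0$ for all these $f$.

Fix this $c_1$. Then fix $(k_1,k_2)$ so small that $\mathsf o\ne0$ on type (ii) and $\operatorname{Re}\mathsf o\ne0$ on type (iii).

\emph{Step 4: damping.} Expand $b=\sum b_ee+\sum b_ff$. The term $b\,\mathsf o$ is a rank-one perturbation, and it descends to the quotient by $\mathcal T$. In the eigenbasis of Step 2, the vector $(b,0)$ has coefficient $b_e/2$ on $(e,-e)$ and $b_f/2$ on $(f,P_2f/\lambda)$. So the corresponding simple eigenvalues move, to first order, by $b_e\mathsf o/2$ and $b_f\mathsf o/2$, where $\mathsf o$ is evaluated on the respective eigenvector.

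Take $b_e=-t\,\overline{\mathsf o}$ and $b_f=-t\operatorname{Re}\mathsf o$. With the $z_e$ chosen in conjugate pairs, $b$ is real. For small $t>0$, the linearization is Hurwitz modulo $\mathcal T$.

\emph{Step 5: unfolding.} Let $\calD^\rho h=Dh\cdot X_\rho$ and $W^\rho=\Psi^{-1}(\calD^\rho\tilde W_1,\calD^\rho\tilde W_2)$. Then $W^\rho\to W$ as $\rho\to0$. The coefficient vectors of each $\tilde W_i$ are independent, so there are $K_i^\rho\to K_i$ with $K_i^\rho\tilde W_i=W_i^\rho$. As in Step 1, $K_i^\rho\Psi_i(W^\rho)=\calD^\rho W_i^\rho$. By Lemma~\ref{lem:unfold}, the maps $K_i^\rho$ have the required property for small $\rho>0$.
\end{proof}

\subsection{Completing the Proof for MWU}

\begin{proof}[Proof of Theorem~\ref{thm:mwu}]
Fix $m,K_1,K_2$ from Lemma~\ref{lem:slow}. Near the carrier orbits, use coordinates $(\theta,w,E)$ on $\calV$. Here $E=\calH$, and $\theta$ is the time since the orbit crossed $\{u_2=u_2^0,\ u_1>u_1^0\}$, divided by the period $\mathsf T(w,E)$. In the game $G_0+\ep G_1$, the MWU map is
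\[
s\mapsto s+\ep V_{G_0}(s)+\ep^2V_{G_1}(s).
\]
In our coordinates it has the form required by Lemma~\ref{lem:rotate}, with $\omega=1/\mathsf T$ and slow variable $(w,E)$. Its averaged field $Y_{G_1}$ is affine in $G_1$.

Along the straight line from $s$ in the direction $V_{G_0}(s)$, the variable $w$ is constant and $u$ moves at the constant velocity $(g_2,-g_1)$. So by Taylor's theorem and~\eqref{eq:M}, the averaged field for $G_1=\mu G_K$ is
\[
\dot w_i=\mu K_i\langle\xi_i\rangle_{w,E},\qquad \dot E=M/\mathsf T+O(\mu),
\]
where $\langle\cdot\rangle_{w,E}$ is the average over the carrier orbit. Substitute $E=E^*(L(w))+\sqrt\mu\,v$. In $C^1$ on $|v|\le1$,
\[
\dot w_i=\mu\big(K_i\Psi_i(w)+O(\sqrt\mu)\big),\qquad \dot v=\frac{\partial_EM}{\mathsf T}\Big|_{E=E^*}v+O(\sqrt\mu).
\]
The coefficient of $v$ is negative by Lemma~\ref{lem:carrier}. By Lemmas~\ref{lem:slow} and~\ref{lem:contract}, we can fix $\mu>0$ so that $Y_{\mu G_K}$ has a good trap $\calK$, with data $\pi,Q,\tau,\gamma$. The same data work for all $G_1$ in the closure of a small ball $\mathcal B$ around $\mu G_K$. Nothing chosen so far depends on $\ep$.

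By Lemma~\ref{lem:rotate}, for all small $\ep$ and all $G_1\in\mathcal B$, MWU has a good trap that is $O(\ep)$-close to $\rr/\mathbb Z\times\calK$. These traps lie in one compact set, and hence in one $S^\delta$. Choose an open set $U$, with closure in the interior of $\rr/\mathbb Z\times\calK$, such that $\pi(U)$ is $\eta/2$-dense in $\calX$. For small $\ep$, a fixed neighborhood of $U$ lies in all the traps. This proves (a).

For (b), use the coordinates from Lemma~\ref{lem:rotate}. Given $s\in U$ and small $r$, take a positive curve through $s$ inside $B(s,r)$, with $\theta$ constant and $Q$-length $\Omega(r)$. Its $t$-th image is positive for the form $Q-(\kappa\ep\,d\theta)^2$, which is at most $Q$. So the projection of this image to $\calK$ is positive for $Q$ and has $Q$-length $\Omega(re^{\gamma\ep^2t})$.

By Lemma~\ref{lem:curve}, the projection has diameter $\Omega(\min\{1,re^{\gamma\ep^2t}\})$. The projection map is uniformly Lipschitz, so the same bound holds in $\calV$. Some point of the image curve is at least half this diameter away from $\Phi(t,s)$. All implied constants are independent of $\ep$ and $G_1$.
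\end{proof}

\section{Proofs in Section~\ref{sec:dom}}

\subsection{MWU under Matrix Domination}

\begin{lemma}\label{lem:trivial}
If $\Delta A\,\Delta B=0$ for all pairs of rows and columns of a subgame, then $A$ or $B$ is trivial on that subgame. In this case $\det(\Id-\lambda A\Sigma_yB\trans\Sigma_x)=1$ for all $\lambda$ and all vectors $x,y$ supported on the subgame, where $\Sigma_x,\Sigma_y$ are given by the sum in~\eqref{eq:Sigma}.
\end{lemma}

\begin{proof}
If two equivalence relations together relate all pairs, then one of them relates all pairs. Indeed, if $a\not\sim_1b$, then $a\sim_2b$. Every $c$ is $\sim_1$-unrelated to $a$ or to $b$, so $c\sim_2a$.

Fix rows $j,j'$. Relate two columns if $A_{j\cdot}-A_{j'\cdot}$ takes the same value on them, and define a second relation from $B$. By the above, one of these two row differences is constant. Next, relate two rows if their difference in $A$ is constant, and again define a second relation from $B$. By the above, $A$ or $B$ is trivial. Then $\Sigma_xA\Sigma_y=0$ or $\Sigma_yB\trans\Sigma_x=0$, which gives the determinant.
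\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Taking a Schur complement,
\[
\det(\Id+\ep DV_G)=\det(\Id-\ep^2A\Sigma_yB\trans\Sigma_x)=1+\ep^2C+\sum_{i\ge2}\ep^{2i}C_i(x,y).
\]
By~\eqref{eq:Sigma}, we may regard each $C_i$ as a polynomial in independent variables $x_j,y_k$. Take a monomial of $C_i$, and consider the subgame indexed by its variables. Setting all other variables to zero does not annihilate $C_i$. So by Lemma~\ref{lem:trivial}, the subgame contains $j,j',k,k'$ with $\Delta A\,\Delta B\ne0$.

On the simplices, the monomial is at most $x_jx_{j'}y_ky_{k'}$. This is $O(C)$, because all terms of~\eqref{eq:C} are nonnegative. Hence $|C_i|=O(C)$ uniformly, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Let $F$ be the MWU map and $d=\dim\calV$. The field $V_G$ is bounded and globally Lipschitz. So for small $\ep$ the map $F$ is injective, and for every ball $U$,
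\[
\int_U\det DF^T=\operatorname{vol}(F^T(U))=O(T^d).
\]
By Markov's inequality and the Borel--Cantelli lemma, almost every $s$ satisfies $\det DF^T(s)\le T^{d+2}$ for all large $T$. With Lemma~\ref{lem:det}, this gives $\sum_{t<T}C(F^t(s))=O(\log T)$. Fix such an $s$.

In terms of mixed strategies, $F$, $DF$ and $C$ extend continuously to the compact product of simplices. So does $\psi_l=\log\|DF^l\|$. Take a sequence of times along which $\psi_T(s)/T$ tends to its upper limit $\Lambda$ and the empirical measures of the trajectory converge. The limit measure $\mu$ is invariant, and $\int C\,d\mu=0$. Subadditivity gives
\[
\psi_T(s)\le\frac1l\sum_{t<T}\psi_l(F^t(s))+O(l),\qquad\text{and so}\qquad \Lambda\le\frac1l\int\psi_l\,d\mu\quad\text{for every } l .
\]

By Poincar\'e recurrence, $\mu$-almost every $(x,y)$ is recurrent and has $C=0$. By~\eqref{eq:C} and Lemma~\ref{lem:trivial}, one payoff matrix is trivial on its support, say $A_{jk}=u_j+v_k$. Then $x_j^t\propto x_je^{\ep tu_j}$, which is recurrent only if it is constant. Consequently $y_k^t\propto y_ke^{\ep t(B\trans x)_k}$, which is constant for the same reason. So $(x,y)$ is a fixed point.

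At this point Lemma~\ref{lem:trivial} gives $\det(\Id+\lambda DV_G)=1$ for all $\lambda$, so $DV_G$ is nilpotent. Hence $\psi_l=O(\log l)$ there, uniformly. Letting $l\to\infty$ gives $\Lambda\le0$.

Finally, $\det DF^T\ge1$. Since the largest singular value of $DF^T(s)$ is at most $e^{o(T)}$, the smallest is at least $e^{-o(T)}$. This proves both limits.
\end{proof}

\subsection{OMWU near a Zero-Sum Game}

\begin{proof}[Proof of Theorem~\ref{thm:omwu}]
\emph{Step 1: the game.} Let $T_\rho$ be the time-$\ep$ map of $X_\rho$. For $h\in\mm$, define $\calD^{\ep,\rho}h$ as the jet $h'$ with
\[
2h'-h'\circ T_\rho^{-1}=(h\circ T_\rho-h)/\ep .
\]
This is well defined for small $\ep$ and $\rho$. At $\rho=0$, it acts on linear parts by
\[
J_\ep=\ep^{-1}(e^{\ep J}-\Id)(2\,\Id-e^{-\ep J})^{-1}.
\]
As $\ep,\rho\to0$, it tends to the operator $\calD h=Dh\cdot Jz$.

Take $n=m$ and $\Theta$ from Lemma~\ref{lem:jets}(a) with $\calD_1=\calD_2=\calD$. Index the identical pairs of components by $(j,\pm)$, and let $a\in\rr^n_0$ be the unit vector with $a_{(j,\pm)}\propto\pm j$. All coefficients of $\Theta$ and of $R=\varphi^{-1}(\calD^{\ep,\rho}\Theta)$ lie in $\calE=\rr^n_0\cap a^\perp$. Lemma~\ref{lem:jets}(b), with $\Omega=\Id$, gives maps $P_1,P_2$ of $\calE$ with $P_i\Theta=R$. They are continuous and bounded for small $(\ep,\rho)$.

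For a large constant $\beta$, extend them by $P_1a=\beta a$, $P_2a=-\beta a$ and $P_i\one=0$. Let $A=nP_1$ and $B\trans=nP_2$, so that $V_G(p,q)=(P_1\varphi(q),P_2\varphi(p))$. Then
\[
\frac1{n\beta}(A,B)=G_*+O(1/\beta),\qquad\text{where } G_*=(aa\trans,-aa\trans).
\]
The entries of $a$ are distinct, so in $G_*$ every product $\Delta A\,\Delta B$ is strictly negative. Thus $G_*$ is interior to the games satisfying matrix domination.

Fix $\beta$ so that the normalized game lies in the interior of $\mathcal N$. Normalizing only multiplies the step-size by the constant $n\beta$. It therefore suffices to treat $(A,B)$ for all small $\ep$.

\emph{Step 2: the trap.} Let $F_\rho$ be the OMWU map on states. By construction,
\[
R\circ T_\rho-R=P_i(\Theta\circ T_\rho-\Theta)=\ep P_i\big(2\varphi(R)-\varphi(R\circ T_\rho^{-1})\big).
\]
Hence $W_\rho=\big((R,R),\,(R,R)\circ T_\rho^{-1}\big)$ satisfies $F_\rho\circ W_\rho=W_\rho\circ T_\rho$ as jets. Its linear part at $\rho=0$ is injective, since $R^{(1)}=\Theta^{(1)}J_\ep$.

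At $\rho=0$, the eigenvalues of $DV_G(0)=\left[\begin{smallmatrix}0&P_1\\P_2&0\end{smallmatrix}\right]$ are those of $J_\ep$, those of $-J_\ep$, and $\pm\mathrm i$, $\pm\mathrm i\beta$. Each eigenvalue $\lambda$ gives two eigenvalues of $DF_0(0)$, namely the roots of $\zeta^2-\zeta=\ep\lambda(2\zeta-1)$. One root is $O(\ep)$. The other, $\zeta(\lambda)$, satisfies
\[
\log\zeta(\lambda)=\ep\lambda+\tfrac12\ep^2\lambda^2+O(\ep^3).
\]
So $|\zeta(\lambda)|<1$ for $\lambda=\pm\mathrm i,\pm\mathrm i\beta$ and small $\ep$.

If $\lambda$ is the eigenvalue of $J_\ep$ that corresponds to the eigenvalue $\mathrm i\omega$ of $J$, then $\zeta(\lambda)=e^{\mathrm i\ep\omega}$. These $2k$ roots belong to the image of $W_0^{(1)}$. For the opposite eigenvalue,
\[
\log|\zeta(-\lambda)|=\operatorname{Re}\big(\log\zeta(\lambda)+\log\zeta(-\lambda)\big)=-\ep^2\omega^2+O(\ep^3)<0 .
\]
Fix any small $\ep$. By Lemma~\ref{lem:unfold}, $F_\rho$ has a good trap for all small $\rho>0$. In the coordinates of its proof, the trap is $\{\hat z\in\hat\calX,\ \|\hat v\|\le r\}$.

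\emph{Step 3: entering the trap.} OMWU starts from a state $(s,s)$. Let $\Pi s$ be the $z$-coordinate of $(s,s)$ in the linear splitting at $\rho=0$. We claim that $\Pi$ is onto. Let $z_e$ be an eigenvector of $J$, and take $s=(e,e)$ with $e=\Theta^{(1)}z_e$. The state $(s,s)$ is a combination of the two eigenvectors $(\zeta s,s)$, one for each root $\zeta$. It is not a multiple of the one with $\zeta=O(\ep)$. So $\Pi s$ is a nonzero multiple of $z_e$, which proves the claim.

Choose a bounded open set $\hat U$ whose closure is mapped by $\Pi$ into the interior of $\hat\calX$, and such that $\pi(\Pi\hat U)$ is $\eta/2$-dense in $\calX$. Put $U=\rho\hat U$. In the variables $\hat z=z/\rho$ and $\check v=v/\rho$, equation~\eqref{eq:local} reads
\[
\hat z'=e^{\ep J}\hat z+o(1)\,\check v+O(\rho^{N-1}),\qquad \check v'=(H+o(1))\,\check v+O(\rho^N),
\]
in $C^1$ on bounded sets.

Regard the iterates as functions of $\hat s=s/\rho$ on a bounded neighborhood of the closure of $\hat U$, and fix $\lambda_0\in(\|H\|,1)$. Initially $\hat z=\Pi\hat s+o(1)$ and $\check v=O(1)$. As long as the $C^1$ norms stay bounded,
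\[
\|\check v_{t+1}\|_{C^1}\le\lambda_0\|\check v_t\|_{C^1}+O(\rho^N),
\]
and $\|\hat z_t-e^{t\ep J}\Pi\hat s\|_{C^1}$ increases by at most $o(1)\|\check v_t\|_{C^1}+O(\rho^{N-1})$ per step. These increments sum to $o(1)$ over $O(\log(1/\rho))$ steps. By induction, after $t_1=\lceil N\log\rho/\log\lambda_0\rceil$ steps,
\[
\hat z=e^{t_1\ep J}\Pi\hat s+o(1),\qquad \hat v=\check v/\rho^{N-1}=O(\rho)\qquad\text{in } C^1 .
\]

Fix a small $\rho$. After $t_1$ steps, the closure of $U$ has entered the interior of the trap, and the values of $\pi$ are $\eta$-dense. These conditions, and the goodness of the trap, persist on a small neighborhood $\mathcal G$ of the game. This proves the simulation statement.

\emph{Step 4: chaos.} Suppose the target is expanding. Through $s\in U$, take a short segment in a direction whose image under $\Pi$ is positive at $\Pi\hat s$ for the form on $\hat\calX$. By compactness we can make it uniformly positive. By the last display, if $\rho$ and $\mathcal G$ were chosen small enough, its image after $t_1$ steps is a positive curve in the trap. The $Q$-length of this curve is at least a constant times the length of the segment. Lemma~\ref{lem:curve} now gives the inequality of Definition~\ref{def:chaos} for states.

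To pass from states to $\Phi$, let $d_t$ be the distance between two trajectories at time $t$, and let $\mathrm{Lip}$ be the Lipschitz constant of $V_G$. Then $d_1=d_0$ and
\[
|d_{t+1}-d_t|\le\ep\,\mathrm{Lip}\cdot(2d_t+d_{t-1}).
\]
For $\ep\,\mathrm{Lip}\le\frac18$, induction gives $d_{t-1}\le2d_t$. So the distance between states is at most $3d_t$, which completes the proof.
\end{proof}

\end{document}
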